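# SHIFTED $L_p$ PENALTIES WITHOUT A CONSTRAINT QUALIFICATION: THE CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

We ask for which $p\in(1,\infty)$ the shifting method with the penalty $\frac1p\|\cdot\|_{L_p}^p$ and exactly solved subproblems has only optimal accumulation points on every feasible convex problem. In an infinite dimensional $L_p$ space this holds if and only if $2\le p\le p_*$. The number $p_*$ is determined by a scalar differential equation and satisfies $9/4\le p_*<5/2$.

## 1. Introduction; the main result

Let $W$ be a reflexive Banach space, and let the real space $F=L_p(\mu)$, $1<p<\infty$, be ordered by a closed convex cone $C$. Consider the problem

$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in X,\ f(x)\le0, \tag{1.1}$$

where $X\subset W$ is closed and convex, and $f_0\colon X\to\mathbb R$ and $f\colon X\to F$ are convex and continuous. Its primal functional is $\chi(v)=\inf\{f_0(x)\mid x\in X,\ f(x)\le v\}$. Put $\varphi(y)=\frac1p\|y\|^p$. The shifting method of Grossmann [3] reads as follows.

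**ALGORITHM 1**

*step 1:* Choose $y^1\in F$ and put $k:=1$.

*step 2:* Find $(x^k,v^k)$ minimizing $f_0(x)+\varphi(y^k+v)$ subject to $x\in X$, $v\ge f(x)$.

*step 3:* Put $y^{k+1}:=y^k+v^k$ and $k:=k+1$, and return to step 2.

The multiplier estimates are $\lambda^k=\varphi'(y^k)$. For $p\ge2$, Theorem 3 of [3] shows that the accumulation points of $\{x^k\}$ are optimal if $\chi$ is continuous at $0$. This constraint qualification fails even for the Dirichlet problem used as an illustration in [3], where $\chi$ is finite only on a trace space. We determine when it can be dropped.

For $p\ge2$ put $\varepsilon=1-2/p$ and consider

$$zz'=2z-Q(r),\quad z(0)=0,\qquad Q(r)=\frac{|1-r|^{-\varepsilon}-1+r}{1+\varepsilon}. \tag{1.2}$$

A solution is a continuous $z$ with $z^2/2=\int_0^r(2z-Q)$. Let $\mathcal P$ be the set of $p\ge2$ for which (1.2) has a solution that is positive on $(0,\infty)$.

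**THEOREM 1.** *We have $\mathcal P=[2,p_*]$ with $9/4\le p_*<5/2$.*

(a) *Let $2\le p\le p_*$, let* (1.1) *be feasible, and let the subproblems in step 2 be solvable. Then $v^k\to0$, $\langle\lambda^{k+1},v^k\rangle\to0$, and $f_0(x^k)$ converges to a limit not exceeding $\chi(0)$. Every weak accumulation point of $\{x^k\}$ solves* (1.1).

(b) *Let $1<p<2$ or $p>p_*$, and let $\dim F=\infty$. Then there is a uniquely solvable problem* (1.1), *with $X$ compact, $f_0$ and $f$ linear, and $C=\{0\}$, for which the iterates starting from $y^1=0$ are uniquely defined and $\{x^k\}$ has a feasible but nonoptimal strong accumulation point.*

**Remarks.** 1. The case $p=2$ is known. The closest earlier work is that of Andrews, Carpentier and Taylor [1], who treat the quadratic method in Hilbert space without a constraint qualification, and even without feasibility. Their argument uses the monotonicity of $\|v^k\|$, which comes from the inner product.

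2. Algorithm 1 is a Bregman proximal method for the dual problem. This connection is due to Rockafellar [7] for $p=2$ and to Eckstein [2] for general kernels; see also [4]. Among later analyses of nonquadratic methods, [9] estimates averaged primal iterates and [5] assumes a saddle point. The power method of [6] adds an unshifted penalty to the Lagrangian and is a different iteration. To our knowledge, (b) and the case $p\ne2$ of (a) are new.

3. By (b), the hypothesis of [3, Theorem 3] cannot be omitted for the cubic or the quartic penalty. A rough numerical integration, which is not used below, suggests $p_*\approx2.4$.

## 2. The critical exponent

For $p>2$ put $\theta=\varepsilon/(1+\varepsilon)$ and $h(r)=(|1-r|^{-\varepsilon}-1)/\varepsilon$, so that $Q=r+\theta(h-r)$.

**LEMMA 1.** *Every solution of* (1.2) *that is positive on $(0,\infty)$ satisfies $r/8\le z\le2r$. The set $\mathcal P$ is a closed interval containing $[2,9/4]$.*

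*Proof.* We have $Q\ge r/4$, so $z'\le2-r/(4z)$. This gives $z\le2r$. If $z(r_0)<r_0/8$, then $z'$ stays below a negative constant for $r\ge r_0$, contradicting positivity. These bounds and the Arzelà–Ascoli theorem show that $\mathcal P$ is closed. For $p=2$ take $z=r$.

To prove that $p\in\mathcal P$, it suffices to find a locally absolutely continuous $w$ with

$$0<w\le2r^2,\qquad w'\le2\sqrt{2w}-Q\qquad(r>0). \tag{2.1}$$

Indeed, the iterates of the monotone map $w\mapsto\int_0^r(2\sqrt{2w}-Q)$ then increase and stay below $2r^2$. Their limit is $z^2/2$ for a positive solution $z$.

Let $2<\tilde p<p$ with $p\in\mathcal P$, and put $\alpha=\tilde\theta/\theta<1$. Since $h$ is nondecreasing in $\varepsilon$, we have $\tilde Q\le\alpha Q+(1-\alpha)r$. By concavity of the square root, $w=(\alpha z^2+(1-\alpha)r^2)/2$ satisfies (2.1) for $\tilde p$. Thus $\mathcal P$ is an interval.

Finally let $p=9/4$, so that $\varepsilon=1/9$ and $\theta=1/10$. For $w=r^2(\frac12-E)$ and $e=1-\sqrt{1-2E}$, the differential inequality becomes

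$$rE'\ge e^2+\theta(h/r-1). \tag{2.2}$$

On $[0,1]$ take $E=0.029\,r+\theta\int_0^r(h(x)-x)x^{-2}dx$. The integrand has positive Taylor coefficients, so $E$ and $e$ are convex. Integration by parts gives

$$\int_0^1\frac{h(x)-x}{x^2}\,dx=1+\sum_{n\ge1}\frac{\varepsilon}{n(n-\varepsilon)}\le1+\frac{\pi^2}{48}.$$

Hence $E(1)<0.15$ and $e^2\le(1-\sqrt{0.7})^2r^2\le0.029\,r$, which proves (2.2) on $[0,1]$.

Continue with $E'=\theta h$ on $[1,2]$, where $h\ge0$, and with $E'=0$ on $[2,\infty)$, where $h\le0$. Then $E\le0.15+\theta/(1-\varepsilon)=0.2625$. So $e^2<\theta$, and (2.2) holds throughout. ∎

## 3. Convergence without multipliers

Let $\psi(y)=|y|^p/p$ and $d(y,b)=|\int_b^y\sqrt{\psi''}\,|$ for $y,b\in\mathbb R$. In this section $c$ denotes positive constants depending only on $p$.

**LEMMA 2.** *For $p\in\mathcal P$ there is a Borel function $w(y,b)$, continuously differentiable in $y$, such that*

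$$c|y-b|^p\le w\le2d^2,\qquad\big(\partial_yw+\psi'(y)-\psi'(b)\big)^2\le8w\,\psi''(y). \tag{3.1}$$

*Proof.* Extend a positive solution of (1.2) by $z=r$ for $r<0$. There $r\le Q\le0$ by Bernoulli's inequality, so $|zz'+Q|\le2|z|$ on the whole line.

Put $r=1-|y|^{p/2}\operatorname{sgn}y$, $\varkappa=2\sqrt{p-1}/p$ and $w(y,1)=\varkappa^2z(r)^2/2$. Then $d(y,1)=\varkappa|r|$ and

$$\partial_yw+\psi'(y)-\psi'(1)=-\varkappa\sqrt{\psi''(y)}\,(zz'+Q).$$

Together with Lemma 1 and $d^2\ge c|y-b|^p$, this proves (3.1) for $b=1$. For $b\ne0$ put $w(y,b)=|b|^pw(y/b,1)$. For $b=0$ take $w=d^2/2$ and use $|\psi'|\le d\sqrt{\psi''}$. ∎

**THEOREM 2.** *Assertion* (a) *holds for every $p\in\mathcal P$.*

*Proof.* Step 2 gives $f_0(x^k)=\chi(v^k)$ and $-\lambda^{k+1}\in\partial\chi(v^k)$. Let $g(\lambda)=\sup_v\{-\langle\lambda,v\rangle-\chi(v)\}$ and $g_k=g(\lambda^k)$. Then

$$-v^k\in\partial g(\lambda^{k+1}),\qquad f_0(x^k)=-g_{k+1}-\langle\lambda^{k+1},v^k\rangle. \tag{3.2}$$

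For $k\ge2$ it follows that $g_k-g_{k+1}\ge\langle\lambda^{k+1}-\lambda^k,v^k\rangle\ge c\|v^k\|^p$. Since $g\ge-\chi(0)$, we get $g_k\downarrow g_\infty\ge-\chi(0)$ and $v^k\to0$.

We claim that for $2\le j\le k$,

$$\|y^j-y^{k+1}\|^p\int|y^{k+1}|^{p-2}|v^k|^2\,d\mu\le c\,(g_j-g_{k+1})^2. \tag{3.3}$$

We may assume that the integral is positive. Let $y(t)$ run backwards along the polygon $y^{k+1},y^k,\dots,y^j$, starting at $t=0$ and spending unit time on each edge. Put $\lambda(t)=\varphi'(y(t))$ and

$$G(t)=\int_0^t\!\!\int\psi''(y)\dot y^2\,d\mu\,dt,\qquad\Phi(t)=\int w(y(t),y^{k+1})\,d\mu .$$

On the edge starting at $y^{i+1}$ we have $\dot y=-v^i$, and $G$ grows by $\langle\lambda(t)-\lambda^{i+1},\dot y\rangle$. By (3.2), the value of $G$ at each vertex $y^i$ is therefore at most $g_i-g_{k+1}$. Also by (3.2), $g_{i+1}-g_{k+1}\le\langle\lambda^{i+1}-\lambda^{k+1},-v^i\rangle$. Hence

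$$G(t)\le\langle\lambda(t)-\lambda^{k+1},\dot y(t)\rangle .$$

By (3.1), $|\partial_yw|\le c(|y|+|b|)^{p-1}$, so $\Phi$ can be differentiated under the integral. Now (3.1) and Cauchy's inequality yield

$$\dot\Phi+G\le\sqrt{8\Phi\dot G}\le2\Phi\dot G/G+G .$$

Thus $\Phi/G^2$ is nonincreasing. From $w\le2d^2$ and Cauchy's inequality we have $\Phi\le2tG$. Letting $t\to0$ shows that $\Phi/G^2\le2/\dot G(0)$ everywhere. At the last vertex this gives (3.3).

If $\|y^{k+1}\|>2\|y^j\|$, then (3.3) and Cauchy's inequality give $|\langle\lambda^{k+1},v^k\rangle|\le c(g_j-g_\infty)$. Otherwise $|\langle\lambda^{k+1},v^k\rangle|\le(2\|y^j\|)^{p-1}\|v^k\|$. Letting first $k\to\infty$ and then $j\to\infty$, we obtain $\langle\lambda^{k+1},v^k\rangle\to0$.

By (3.2), $f_0(x^k)\to-g_\infty\le\chi(0)$. The set $\{(x,v)\mid x\in X,\ f(x)\le v\}$ is weakly closed and $f_0$ is weakly lower semicontinuous, so weak accumulation points are optimal. ∎

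## 4. Amplifying profiles

In the counterexamples all coordinates will follow one scalar motion, each on its own time scale. We first construct that motion.

For a parameter $\kappa\ne0$ put $a(u)=|1-\kappa u|^{p-2}$ and $\Lambda(u)=\int_0^ua$. Let $u(t)$, $t\ge0$, be nondecreasing, locally absolutely continuous and analytic near $0$. Suppose that $u(0)=0$, $\dot u(0)=1$, and $t\dot u$ is constant for large $t$. Define

$$P=\dot u,\qquad\ell=\Lambda(u)/t,\qquad\beta=-t\dot\ell=\ell-aP .$$

We call $u$ a *profile* if $\beta\ge0$. Then $\beta\le\ell\le1$ and $\int_0^\infty\beta\,dt/t=1$. Both $P$ and $\ell$ differ from the indicator of $(0,1)$ by functions integrable for $dt/t$. Therefore

$$M(x)=\int_0^\infty P(e^xt)\beta(t)\,\frac{dt}t$$

is continuous, with $M(-\infty)=1$ and $M(+\infty)=0$. The profile is *amplifying* if

- (A1) $\gamma:=1-M(0)$ lies in $(0,1/2)$;
- (A2) $M(x)-M(0)$ has the sign of $-x$ for all $x\ne0$;
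- (A3) $M(x)+c_0x$ is nonincreasing near $0$ for some $c_0>0$.

**LEMMA 3.** *An amplifying profile exists if $1<p<2$ or $p\ge5/2$.*

*Proof.* If $P$ is nonincreasing and $\{P>h\}=(0,b_h)$, then

$$M(x)=1-\int_0^1\ell(e^{-x}b_h)\,dh,\qquad M'(x)=-\int_0^1\beta(e^{-x}b_h)\,dh .$$

This gives (A2) and (A3) in each of the following cases.

For $p<2$ take $\kappa=-1$ and $u=\min(t,t_1)$. Since $a$ decreases to $0$, we have $\beta>0$, and $\gamma=\Lambda(t_1)/t_1<1/2$ for large $t_1$.

For $p>3$ take $\kappa=1$ and $u=\min(t,1)$. Again $\beta>0$, and $\gamma=1/(p-1)$.

For $5/2\le p\le3$ take $\kappa=1$, with $u=t$ for $t\le1$ and $u=1+\sigma$ for $t=e^\sigma\ge1$. On the second part $(p-1)t\beta=1+\sigma^{p-1}-(p-1)\sigma^{p-2}$, which is positive almost everywhere by Young's inequality. Moreover

$$\gamma=\frac{1/2+2^{-p}\Gamma(p)}{p-1}.$$

The convex function $2^{-p}\Gamma(p)$ is less than $1/4$ at $p=5/2$ and equals $1/4$ at $p=3$. Hence $\gamma<1/2$. ∎

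**LEMMA 4.** *An amplifying profile exists if $2<p<5/2$ and $p\notin\mathcal P$.*

*Proof.* Here $0<\varepsilon<1/5$. With $z=r(1-e)$, equation (1.2) becomes $re'=(e^2+Q/r-1)/(1-e)$. A contraction argument gives an analytic solution $e=O(r)$ near $0$. Since $p\notin\mathcal P$, the continuation of $z$ has a first zero $r_1>0$.

Define $r(t)$ by $t\dot r=z(r)$, $r(0)=0$, $\dot r(0)=1$. Write $\rho=1-r$, $s=|\rho|^\varepsilon$ and $\zeta=\dot r$. Take $\kappa=1-\varepsilon$ and define $u$ by $1-\kappa u=|\rho|^{\kappa}\operatorname{sgn}\rho$. Then $a=s^2$, $\Lambda=sQ$, and

$$P=\frac\zeta s,\qquad\beta=\frac{s(Q-z)}t,\qquad\dot\zeta=-\frac\beta{st},\qquad\dot\beta=-\zeta\dot s,\qquad s^2\dot P=\dot\beta-\frac\beta t. \tag{4.1}$$

*1. The part $r<1$.* As long as $z>0$, we have $\dot\beta=\varepsilon P^2\rho^{3\varepsilon-1}>0$, so $\beta>0$ and $\zeta$ decreases. Because $3\varepsilon<1$, the function $Z=t\dot\beta-\beta=ts^2\dot P$ satisfies

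$$\dot Z=t\ddot\beta>2\varepsilon P\rho^{\varepsilon-1}Z,\qquad Z(0)=0 .$$

Thus $\dot P>0$ and $P\ge1$, and $z=tsP$ has no zero in $(0,1)$. If $z(1)=0$, then $z^2/2\le\int_r^1Q=O(\rho^{1-\varepsilon})$, which would give $P\to0$. Hence $r_1>1$. Let $r(t_0)=1$ and $\zeta_0=\zeta(t_0)>0$. Note that $P\to\infty$ at $t_0$.

For $t<t_0$ we have $\beta\ge\zeta(1-s)\ge\varepsilon\zeta sr$ and $r\ge t\zeta$. Hence $\beta/t\ge\varepsilon s\zeta^2$. By (4.1), $d\zeta/dr\le-\varepsilon\zeta$, so $\zeta\le e^{-\varepsilon r}$ and

$$\dot P\le\varepsilon\zeta^2r\rho^{-1-\varepsilon}\le\varepsilon e^{-2\varepsilon}\big(\zeta_0(t_0-t)\big)^{-1-\varepsilon}. \tag{4.2}$$

*2. The part $r>1$.* Since $z\asymp\sqrt{r_1-r}$ near $r_1$, the value $r_1$ is reached at a finite time $t_1$. As $Q'<1-\theta$ for $r>1$, the ratio $Y=z/Q$ satisfies

$$t\dot Y=2Y-1-Q'Y^2>\theta Y^2-(1-Y)^2 .$$

If $Y$ reached $1/(1+\sqrt\theta)$, it could not return to $0$ at $t_1$. Consequently

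$$\beta/\ell=1-Y\ge\nu:=\frac{\sqrt\theta}{1+\sqrt\theta}\ge\varepsilon\qquad(t>t_0). \tag{4.3}$$

By (4.1), the functions $\zeta$, $P$ and $\beta$ decrease on $(t_0,t_1)$, and $P(t_1)=0$.

Choose $t_2<t_1$ close to $t_1$ and put $\delta=t_2P(t_2)$. For $t\ge t_2$ redefine $u$ by $P=\delta/t$. There $t\beta=\Lambda-\delta a$ and $t\dot\beta=-\beta+\delta(a-\delta a')/t$, while $a/\Lambda$ and $a'/a$ are uniformly bounded. For small $\delta$ we get

$$\beta=(1-O(\delta))\ell,\qquad-\beta\le t\dot\beta<0\qquad(t>t_2). \tag{4.4}$$

So $u$ is a profile and (4.3) persists. Both $P$ and $\beta$ increase on $(0,t_0)$ and decrease on $(t_0,\infty)$.

On $(0,t_2)$ we have $P\beta/t=-\zeta\dot\zeta$, so this interval contributes $\frac12-O(\delta^2)$ to $M(0)$. By (4.4) the rest contributes a positive amount of exact order $\delta$. Thus (A1) holds for small $\delta$, and $\gamma\to1/2$ as $\delta\to0$.

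*3. Positive arguments of $M$.* Let $\{\beta>h\}=(t_-,t_+)$. We claim that $P(t_+)<P(t_-)$. If $t_+>t_2$, then $P(t_+)<1$ and the claim holds. Otherwise, by (4.1), the integrals $\int\zeta\,ds$ from $t_0$ to $t_-$ and from $t_0$ to $t_+$ are equal. Since $\zeta$ decreases, this forces $s(t_+)>s(t_-)$, and the claim follows from $P=\zeta/s$. Now

$$M(x)=\int_0^{\beta(t_0)}\int_{e^xt_-}^{e^xt_+}P\,\frac{dt}t\,dh .$$

The inner integral has derivative $P(e^xt_+)-P(e^xt_-)$. For $x\ge0$ this is nonpositive, by the claim and the unimodality of $P$. For small $h$ and $0\le x\le1$ it is at most $-1/2$. This proves (A2) and (A3) to the right of $0$.

*4. Negative arguments of $M$.* Define $b_h>t_0$ by $P(b_h)=h$. For $h>1$ put $\tau_h=b_h-t_0$ and define $\alpha_h>0$ by $P(t_0-\alpha_h)=h$. For $x\ge0$ we have $M(-x)=1+I(x)-T(x)$, where

$$I(x)=\int_0^\infty(P(t)-1)_+\,\beta(e^xt)\frac{dt}t,\qquad T(x)=\int_0^1\ell(e^xb_h)\,dh .$$

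Both functions are continuously differentiable for $x>0$. Put $x_1=\log(t_2/b_1)>0$. From (4.3) and (4.4),

$$T'\le-\nu T\quad(x>0),\qquad T'\le-T+O(\delta)\quad(x>x_1). \tag{4.5}$$

For $t\le t_2$, the mean velocity $|\rho|/|t-t_0|$ lies between $\zeta(t)$ and $\zeta_0$. Hence on $(0,t_0)$

$$P\ge\zeta_0^{1-\varepsilon}|t-t_0|^{-\varepsilon},\qquad|\dot\beta|\ge\varepsilon\zeta_0^{1+\varepsilon}|t-t_0|^{\varepsilon-1},$$

and the reverse inequalities hold on $(t_0,t_2)$. The first pair of inequalities gives $\tau_h\le\alpha_h$. The second shows that $\beta_1(t)+\zeta_0^{1+\varepsilon}|t-t_0|^\varepsilon$ is nondecreasing, where $\beta_1(t)=\beta(\min(t,t_2))$.

Let $I_1$ be defined like $I$, with $\beta_1$ in place of $\beta$, and put $d=t_0(1-e^{-x})$. Then

$$-I_1'(x)=\int_1^\infty\big[\beta_1(e^x(t_0-\alpha_h))-\beta_1(e^xb_h)\big]dh\le\zeta_0^{1+\varepsilon}e^{\varepsilon x}\int_1^\infty\big[(d+\alpha_h)^\varepsilon-|d-\alpha_h|^\varepsilon\big]dh .$$

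Substitute $\alpha=\alpha_h$, use (4.2), and then put $\xi=d/\alpha$. We obtain $-I_1'\le C_0e^{\varepsilon x}$, where

$$C_0=\varepsilon e^{-2\varepsilon}\int_0^\infty\frac{(1+\xi)^\varepsilon-|1-\xi|^\varepsilon}{\xi}\,d\xi=\varepsilon e^{-2\varepsilon}\,\pi\tan\frac{\pi\varepsilon}2 .$$

(In terms of Euler's beta function, the integral is the limit of $\mathrm B(\eta,-\varepsilon-\eta)-\mathrm B(\eta,1+\varepsilon)-\mathrm B(-\varepsilon-\eta,1+\varepsilon)$ as $\eta\to0$.)

We have $I=I_1$ for $x\le x_1$, and $(I-I_1)'\ge-I$ by (4.4). Therefore

$$I'\ge-C_0e^{\varepsilon x}\quad(x\le x_1),\qquad I'\ge-C_0e^{\varepsilon x}-I\quad(x>x_1). \tag{4.6}$$

On $(0,1/5]$ the ratio $C_0/\sqrt\varepsilon$ increases and $\nu/\sqrt\varepsilon$ decreases. At $\varepsilon=1/5$ we have $C_0<0.137$ and $\nu/2>0.144$. Hence for small $\delta$

$$C_0<\gamma\nu,\qquad C_0<0.137. \tag{4.7}$$

Since $T(0)=\gamma+I(0)\ge\gamma$, the derivative $I'-T'$ exceeds a positive constant for small $x>0$. This completes (A3).

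Suppose that (A2) fails, and let $x>0$ be the first point with $M(-x)=M(0)$. Then $T(x)-I(x)=\gamma$, so $T(x)\ge\gamma$. By (4.5), $T(0)\ge e^{\nu x}T(x)$. If $x\le x_1$, then

$$C_0\frac{e^{\varepsilon x}-1}\varepsilon\ge I(0)-I(x)=T(0)-T(x)\ge\gamma(e^{\nu x}-1)\ge\gamma\nu\frac{e^{\varepsilon x}-1}\varepsilon ,$$

which contradicts (4.7). If $x>x_1$, then $e^{\varepsilon x}\le e^{\nu x}\le1/\gamma$, and (4.5)–(4.7) give

$$I'(x)-T'(x)\ge\gamma-C_0/\gamma-O(\delta)>0 .$$

This is impossible at a first return from above. ∎

## 5. Construction of the counterexamples

We build convex functions as maxima of prescribed affine functions, a standard device in worst-case analysis (compare [8]). The first lemma gives an orbit whose last decrease in $g$ is much larger than the running averages.

**LEMMA 5.** *Suppose that an amplifying profile exists, and let $S>0$. Then there are points $y_0,\dots,y_N$ in a finite dimensional $\ell_p$ space and numbers $g_0>\dots>g_N$ with the following properties. Put $\lambda_j=\varphi'(y_j)$, $q_j=y_{j-1}-y_j$ for $1\le j<N$, and $q_N=2(y_{N-1}-y_N)$. Then*

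$$g_i\ge g_j+\langle\lambda_i-\lambda_j,q_j\rangle\qquad(0\le i\le N,\ 1\le j\le N), \tag{5.1}$$

$$g_0-g_j<j\quad(1\le j\le N),\qquad g_{N-1}-g_N>S. \tag{5.2}$$

*Proof.* *1. A curve in $L_p$.* Regard $P,\ell,\beta$ as functions of $\log t$. On $\tau\in(-\infty,0)$, with the measure $e^{2\tau}d\tau/((p-1)\kappa^2)$, put $y_\sigma(\tau)=1-\kappa u(e^{\sigma-\tau})$. Then

$$\partial_{\sigma'}\langle\varphi'(y_\sigma)-1,y_{\sigma'}\rangle=e^{\sigma+\sigma'}K(\sigma',\sigma),\qquad K(\sigma',\sigma)=\int_0^\infty P(\sigma'+\xi)\ell(\sigma+\xi)\,d\xi .$$

By (A1) we can fix $A>2$ with $A^{1-2\gamma}>12S$. Let $\sigma,\sigma'\in[-AL,-L]$ and $x=\sigma'-\sigma$. For large $L$ the kernel $K$ is $C^1$, and uniformly as $L\to\infty$,

$$K=\min(|\sigma|,|\sigma'|)+O(1),\qquad\partial_2K=O(1),\qquad\partial_1K=M(x)-1+\Delta .$$

Here

$$\Delta=1-P(\sigma')\ell(\sigma)-\int_{-\infty}^0P(\sigma'+\xi)\beta(\sigma+\xi)\,d\xi ,$$

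so $\Delta$ and $\partial_2\Delta$ are $O(e^{-L})$.

Put $b(\sigma)=-\partial_1K(\sigma,\sigma)/K(\sigma,\sigma)=(\gamma+o(1))/|\sigma|$ and $H=\partial_1K+b(\sigma')K$. Then $H$ vanishes on the diagonal, and

$$H=M(x)-1+\gamma\,\frac{\min(|\sigma|,|\sigma'|)}{|\sigma'|}+o(1),\qquad\partial_2\big(H-M(x)\big)=o(1). \tag{5.3}$$

By (A3), in a fixed strip $|x|\le x_0$ the function $H$ increases in $\sigma$, with slope bounded away from zero. Choose $x_2>x_0$ so that $1-M(x)<\gamma/(2A)$ for $x\le-x_2$. For these $x$ we have $H>0$, because the fraction in (5.3) is at least $1/A$. For $-x_2\le x\le-x_0$ and for $x\ge x_0$ we have $H=M(x)-M(0)+o(1)$. By (A2), for large $L$ the function $H$ therefore has the sign of $\sigma-\sigma'$ everywhere.

Let

$$\omega(\sigma)=\exp\int_{-L}^\sigma b=(1+o(1))(L/|\sigma|)^\gamma ,$$

and introduce a new parameter $t$ by $dt=e^\sigma d\sigma/\omega$. The function

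$$B(t',t)=\partial_{t'}\langle\varphi'(y(t))-1,y(t')\rangle=\omega(\sigma')e^\sigma K(\sigma',\sigma)$$

is $C^1$, with $\partial_1B=\omega(\sigma')^2e^{\sigma-\sigma'}H$. Thus $\partial_1B$ has the sign of $t-t'$, and it increases strictly in $t$ in a strip around the diagonal. Moreover,

$$\partial_2B(t,t)=\omega^2(K+\partial_2K)=(1+o(1))\,L\,(|\sigma|/L)^{1-2\gamma}. \tag{5.4}$$

Let $t_0$ now denote the parameter value at $\sigma=-L$. The part $\sigma<-2L$ takes up a fraction $O(e^{-L})$ of the $t$-interval. So the mean of (5.4) over any $[t,t_0]$ is at most $3L$ for large $L$. We fix such an $L$.

*2. Discretization.* Divide the $t$-interval by points $t_0>\dots>t_N$, with all steps of length $h$ except for a last step of length $h/2$. Put $y_j=y(t_j)$. Then $\langle\varphi'(y(t))-1,q_j\rangle$ is $h$ times the mean of $B(\cdot,t)$ over $[t_j,t_{j-1}]$.

For small $h$ and $|t'-t_j|\le h$, the difference $\partial_1B(t',t_i)-\partial_1B(t',t_j)$ has the sign of $t_i-t_j$. Inside the strip this follows from monotonicity. Outside it, the first term is bounded away from zero and the second is uniformly small. Consequently

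$$(j-i)\langle\lambda_i-\lambda_j,q_j-q_{j+1}\rangle>0\qquad(i\ne j,\ 1\le j<N). \tag{5.5}$$

Define $g_0=0$ and $g_{j-1}-g_j=\langle\lambda_{j-1}-\lambda_j,q_j\rangle$, and let $l_j(\lambda)=g_j+\langle\lambda-\lambda_j,q_j\rangle$. The pairing in (5.5) equals $l_j(\lambda_i)-l_{j+1}(\lambda_i)$. Hence $\max_jl_j(\lambda_i)=g_i$, which is (5.1).

As $h\to0$, we have uniformly

$$g_{j-1}-g_j=h(t_{j-1}-t_j)\big(\partial_2B(t_j,t_j)+o(1)\big)>0 .$$

For small $h$ this gives $g_0-g_j<4Lh^2j$ and $g_{N-1}-g_N>A^{1-2\gamma}Lh^2/3$. Multiplying all $y_j$ by $(4Lh^2)^{-1/p}$ yields (5.2).

Only finitely many strict inequalities have been used. They persist when the $y_j$ are replaced by nearby simple functions on a common finite partition and the $g_j$ are recomputed. ∎

Next we turn this orbit into a peak of the objective values. We write Algorithm 1 as $v^k=\operatorname{argmin}\{\chi(v)+\varphi(y^k+v)\}$. The minimizer is unique because $\varphi$ is strictly convex.

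**LEMMA 6.** *Suppose that an amplifying profile exists, and let $\delta>0$. Then there are arbitrarily large indices $k_*$, each with a polyhedral convex function $\chi\ge0$ on a finite dimensional $\ell_p$ space, such that $\|v\|\le\delta$ on $\operatorname{dom}\chi$ and the iterates from $y^1=0$ satisfy*

$$\chi(v^{k_*})=1,\qquad\chi(v^k)\le\delta\quad(k\ne k_*),\qquad v^k=0\quad(k>k_*).$$

*Proof.* Choose $m\ge2$ with $3/(3+m)<\delta$ and apply Lemma 5 with $S=8m^2$. By (5.2), $N>8m^2$. Let $R=3n$ with an integer $n\to\infty$. Add a real coordinate with the penalty

$$\varphi_R(\xi)=\frac{R^2}{p(p-1)}\Big|\frac\xi R\Big|^p .$$

The enlarged space is again isometric to an $\ell_p$ space.

Put $\xi_j=R+j$ for $j<N$ and $\xi_N=R+N-1-m$. With $R'=R/(p-1)$ we have

$$\eta_j:=\varphi_R'(\xi_j)-R'=\xi_j-R+o(1).$$

Let $\tilde y_j=(y_j,\xi_j)$, $\tilde\lambda_j=(\lambda_j,R'+\eta_j)$ and $\tilde g_j=g_j-\eta_j$. Define

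$$\tilde q_0=-\tilde y_0/n,\qquad\tilde q_j=(q_j,-1)\quad(1\le j<N),\qquad\tilde q_N=(q_N/2,m).$$

Thus $\tilde q_j=\tilde y_{j-1}-\tilde y_j$ for $j\ge1$. Let $l_j(\lambda)=\tilde g_j+\langle\lambda-\tilde\lambda_j,\tilde q_j\rangle$ and $g=\max(l_0,\dots,l_N,\tilde g_N)$.

We check that $g(\tilde\lambda_i)=\tilde g_i$ for large $n$. For $1\le j<N$, the inequality $l_j(\tilde\lambda_i)\le\tilde g_i$ is (5.1). Further, (5.1) and (5.2) give

$$l_N(\tilde\lambda_i)-\tilde g_i\le-\tfrac12(g_i-g_N)+(m+1)m+o(1)<0\qquad(i<N),$$

$$l_0(\tilde\lambda_i)-\tilde g_i\le i-2\eta_i+o(1)<0\qquad(i\ge1),$$

and $\tilde g_N\le\tilde g_i$. This proves the assertion. At the origin,

$$l_0(0)=3R'+O(1),\qquad l_j(0)=R'+O(1)\quad(1\le j<N),\qquad l_N(0)=-mR'+O(1).$$

Hence $g=l_0$ at $0$ and at $\tilde\lambda_0$, and so on the segment joining them. That segment contains the multipliers of the points $i\tilde y_0/n$, $0\le i\le n$.

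Define $\chi(v)=g(0)+\sup_\lambda\{-\langle\lambda,v\rangle-g(\lambda)\}\ge0$. If an affine function $l$ of slope $q$ supports $g$ at $\lambda$, then $-\lambda\in\partial\chi(-q)$ and $\chi(-q)=g(0)-l(0)$. The algorithm therefore proceeds as follows.

- It goes from $0$ to $\tilde y_0$ in $n$ equal steps, with $\chi=0$.
- It visits $\tilde y_1,\dots,\tilde y_{N-1}$, with $\chi=2R'+O(1)$.
- It reaches $\tilde y_N$ in step $k_*=n+N$, with $\chi=(3+m)R'+O(1)$.
- It then stays there, with $\chi(0)=3R'+O(1)$.

Replacing $\chi$ by $\alpha^p\chi(\cdot/\alpha)$ multiplies the iterates by $\alpha$. Choose $\alpha^p\asymp1/R$ so that the peak equals $1$. For large $n$ the other values are then below $\delta$. The domain of $\chi$ is the convex hull of $0$ and the points $-\alpha\tilde q_j$, and $\|\alpha\tilde q_j\|^p=O(R^{-1}+R^{1-p})\to0$. ∎

**THEOREM 3.** *If an amplifying profile exists and $\dim F=\infty$, then there is a problem as described in* (b).

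*Proof.* Take functions $\chi_i$ from Lemma 6 with $\delta=2^{-i}$ and peak indices $k_1<k_2<\cdots$. The $\ell_p$ sum of their spaces embeds isometrically in $F$. Put $\chi(v)=\sum_i\chi_i(v_i)$ on this subspace and $\chi=+\infty$ off it. In $W=\mathbb R\times F$ let

$$X=\{(\xi,v)\mid\chi(v)\le\xi\le3\},\qquad f_0(\xi,v)=\xi,\qquad f(\xi,v)=v,\qquad C=\{0\}.$$

The set $X$ is closed and convex. It is compact because the blocks are finite dimensional and $\|v_i\|\le2^{-i}$ on $X$. The unique solution of (1.1) is $(\chi(0),0)$.

The minimization of $\chi(v)+\varphi(y^k+v)$ splits into the blocks, and its minimizer satisfies $\chi(v^k)\le2$. Hence $x^k=(\chi(v^k),v^k)$. Each block of $v^k$ vanishes eventually, so $v^k\to0$. Finally,

$$\chi(v^{k_i})=1+\sum_{j<i}\chi_j(0)+O(2^{-i}).$$

Thus $x^{k_i}\to(\chi(0)+1,0)$, which is feasible and not optimal. ∎

*Proof of Theorem* 1. By Lemma 3 and Theorems 2 and 3, no $p\ge5/2$ belongs to $\mathcal P$. Lemma 1 now gives $\mathcal P=[2,p_*]$ with $9/4\le p_*<5/2$. Assertion (a) is Theorem 2. Assertion (b) follows from Lemmas 3 and 4 and Theorem 3. ∎

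We remark that the counterexample uses infinitely many constraints. Theorem 1 makes no assertion for finite dimensional $F$ when $p\notin[2,p_*]$.
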